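\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bs}{\boldsymbol}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cn}{cn}
\DeclareMathOperator{\dn}{dn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Verified computations for generalized Hermitian\\ eigenvalue problems with a nearly optimal number\\ of prescribed quadrature points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many shifted linear systems are needed to verify the eigenvalues in an interval of a regular Hermitian pencil $zB-A$ with $B$ positive semidefinite.
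The shifts, or quadrature points, are fixed in advance, and all systems have the same right-hand side $BV$.
The number of wanted eigenvalues, a gap to the remaining ones, and a bound on a condition number of $V$ are given, and points are counted in exact arithmetic.
We combine a graded elliptic quadrature with Lehmann's inclusion principle and give an explicit number of points that guarantees a prescribed radius.
For large matrices, no method using only such solutions needs fewer points in the worst case, apart from an absolute constant factor in the condition number and one point per moment.
The number grows logarithmically in the inverse gap, whereas that of Imakura, Morikuni, and Takayasu grows linearly.
For very small gaps, it is also asymptotically smaller than the number given by the best worst-case convergence ratio of a rational filter.
In addition, we obtain truncation error bounds for eigenvectors that allow singular $B$.
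\end{abstract}

\section{Introduction}
Let $A,B\in\mathbb{C}^{n\times n}$ be Hermitian, with $B$ positive semidefinite and $\det(zB-A)\not\equiv0$.
Our task is to enclose rigorously the eigenvalues $\lambda_1\le\dots\le\lambda_t$ of
\begin{equation}\label{eq:gevp}
A\bs{x}_i=\lambda_iB\bs{x}_i
\end{equation}
that lie in $\Omega=[a,b]=[\gamma-\rho,\gamma+\rho]$, together with their eigenvectors.
Two pieces of information are assumed throughout: the number $t\ge1$, and a number $\hat\rho>\rho$ such that the other finite eigenvalues $\lambda_{t+1},\dots,\lambda_r$ satisfy $|\lambda_i-\gamma|\ge\hat\rho$.
We put $\eta=\rho/\hat\rho$ and call $1-\eta$ the gap.
Contour integral methods choose $V\in\mathbb{C}^{n\times\ell}$ and quadrature points $z_1,\dots,z_N$, and compute
\begin{equation}\label{eq:Y}
Y_j=(z_jB-A)^{-1}BV,\qquad j=1,\dots,N.
\end{equation}
These independent linear systems dominate the cost, so we ask how small $N$ can be.

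Related work falls into two groups, one on verification and one on the design of quadrature rules.

In the first group, fixed-point arguments verify individual eigenpairs, clusters, or the whole spectrum; see Rump~\cite{Rump} and Miyajima~\cite{Miyajima}.
Lehmann~\cite{Lehmann} derives optimal inclusion intervals from a trial subspace.
His principle has been developed for eigenvalues in spectral gaps, and its error is quadratic in the error of the subspace~\cite{ZM,Beattie,BBB}.
Imakura, Morikuni, and Takayasu~\cite{IMT1,IMT2} turn the Sakurai--Sugiura eigensolver~\cite{SS} into a verification method.
They form $m$ complex moments by the trapezoidal rule on a circle and apply the Rayleigh--Ritz procedure.
Their main estimate~\cite[Theorem~2.4]{IMT2} bounds the entries of the truncation error of the reduced moments by
\begin{equation}\label{eq:IMT}
\bigl|\mathsf{M}^{(N)}_{k,\mathrm{out}}\bigr|\le(r-t)\,\hat\rho^{\,k}\,\frac{\eta^{2N}}{1-\eta^{2N}}\,\|V^\HH BV\|_{\mathsf{F}},\qquad 0\le k\le2m-1<N.
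\end{equation}
A tolerance $\delta$ thus takes on the order of $(1-\eta)^{-1}\log(1/\delta)$ points as $\eta\to1$.
Their bound for eigenvectors~\cite[Theorem~2.7]{IMT2} needs $B$ to be positive definite.

In the second group, a quadrature rule is viewed as a rational filter.
It is judged by its worst-case ratio, the maximum modulus on $\{x\in\mathbb{R}:|x-\gamma|\ge\hat\rho\}$ divided by the minimum modulus on $\Omega$.
Eigenvalue errors are estimated by the square of this ratio.
Let $K$ and $K'$ be the complete elliptic integrals of the first kind with moduli $\eta$ and $\eta'=\sqrt{1-\eta^2}$, and let $q=\exp(-\pi K'/K)<\eta^2$ be the nome.
The Zolotarev quadrature of G\"uttel et al.~\cite[Corollary~4.2]{GPTV} has squared ratio about $4q^{N/2}$.
Kollnig et al.~\cite{KBD} reduce the ratio by numerical optimization, Murakami~\cite{Murakami} uses elliptic filters, and composite rules appear in~\cite{LY,CL}.
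The best possible ratio is the value of Zolotarev's third problem, whose square lies between $q^N$ and $16q^N$~\cite{Gonchar,BT}.
Other approaches interpolate the resolvent~\cite{AT,SN} or analyze rational Ritz values by potential theory~\cite{BGV}.
These studies concern approximation, and we know of none that determines the cost of verification.

The present study determines this cost for methods based on \eqref{eq:Y} with points fixed in advance.
Let $\kappa(V)\ge1$ be the condition number in \eqref{eq:kappa}, which is finite exactly when the rank assumption of~\cite{IMT2} holds.
With Jacobi's function $\dn$ of modulus $\eta$, define
\begin{equation}\label{eq:Phi}
\Phi(\kappa,\delta)=\frac{1}{\pi K'}\int_0^K\log\Bigl[\kappa\Bigl(1+\frac{\dn^2u}{\eta\delta}\Bigr)\Bigr]\dd u .
\end{equation}
Let $N^*$ be the least $N$ for which some such method, in exact arithmetic and for all $n$, returns valid enclosures that have radii at most $\delta\rho$ whenever $\kappa(V)\le\kappa$.
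Theorems~\ref{th:main} and~\ref{th:lower} show that
\begin{equation}\label{eq:main}
\Phi\bigl((\kappa-1)/6,\,\delta\bigr)\le N^*\le\Phi(10^3\kappa,\,\delta)+m
\qquad(0<\eta<1,\ \kappa>1,\ 0<\delta\le\tfrac12).
\end{equation}
For fixed $m$ and large $N$, the guaranteed radius is of order $\kappa\hat\rho\,\eta'q^{N-m+1}$.
The base $\eta^2$ in \eqref{eq:IMT} is thus replaced by $q$, which makes $N$ logarithmic in the inverse gap.
The further factor $\eta'$ is invisible to the worst-case ratio.
We obtain it by thinning the points toward the ends of $\Omega$ and using a different filter for each end point of each enclosure.
For fixed $\kappa$ and $m$ and $\delta\to0$, this halves the number of points given by the optimal ratio when $1-\eta=\delta$, and it saves an unbounded factor for much smaller gaps.
We also prove a direct replacement of \eqref{eq:IMT} without the factor $r-t$, and a bound for eigenvectors that holds for singular $B$ (Theorem~\ref{th:moments}).

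Section~\ref{sec:method} constructs the quadrature and proves the error bounds.
Section~\ref{sec:opt} proves the lower bounds and compares numbers of points.
Section~\ref{sec:conc} contains concluding remarks.

\section{Graded elliptic quadrature approach}\label{sec:method}
After replacing $A$ by $(A-\gamma B)/\hat\rho$, we may assume $\gamma=0$ and $\hat\rho=1$.
Then $\Omega=[-\eta,\eta]$, and all other eigenvalues lie in
\[
E=\{x\in\mathbb{R}:|x|\ge1\}\cup\{\infty\}.
\]
We write $D=\mathbb{C}\setminus E$ and $\|\psi\|_E=\sup_E|\psi|$.
The following standard representation does not require the infinite eigenvalue to be semisimple.

\begin{lemma}\label{lm:spectral}
There are an orthonormal basis $\bs{u}_1,\dots,\bs{u}_n$ of $\mathbb{C}^n$ and eigenvectors $\bs{x}_1,\dots,\bs{x}_r$ such that $B^{1/2}\bs{x}_i=\bs{u}_i$ for $i\le r$ and
\[
B^{1/2}(zB-A)^{-1}B^{1/2}=\sum_{i=1}^r\frac{\bs{u}_i\bs{u}_i^\HH}{z-\lambda_i}.
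\]
\end{lemma}
\begin{proof}
Take a real $z_0$ for which $P=z_0B-A$ is nonsingular.
Let $(\theta_i,\bs{u}_i)$ be orthonormal eigenpairs of the Hermitian matrix $Z=B^{1/2}P^{-1}B^{1/2}$.
Since $\det(zB-A)=\det P\,\det(\mathrm{I}+(z-z_0)Z)$, the finite eigenvalues are $\lambda_i=z_0-1/\theta_i$ with $\theta_i\ne0$.
The vectors $\bs{x}_i=\theta_i^{-1}P^{-1}B^{1/2}\bs{u}_i$ satisfy $B^{1/2}\bs{x}_i=\bs{u}_i$ and \eqref{eq:gevp}.
Finally, $(zB-A)P^{-1}B^{1/2}=B^{1/2}(\mathrm{I}+(z-z_0)Z)$ shows that the matrix in the assertion is $Z(\mathrm{I}+(z-z_0)Z)^{-1}$.
\end{proof}

Set $\lambda_i=\infty$ for $i>r$, and define the rows $\bs{c}_i=\bs{u}_i^\HH B^{1/2}V$, so that $\sum_{i=1}^n\bs{c}_i^\HH\bs{c}_i=V^\HH BV$.
A \emph{filter} is a function $\psi(x)=\omega_0+\sum_j\omega_j/(z_j-x)$ with complex weights.
To it we associate $W(\psi)=\omega_0V+\sum_j\omega_jY_j$.
Lemma~\ref{lm:spectral} and $AY_j=B(z_jY_j-V)$ give
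\begin{equation}\label{eq:W}
B^{1/2}W(\psi)=\sum_{i=1}^n\psi(\lambda_i)\bs{u}_i\bs{c}_i,\qquad\text{and}\qquad AW(\psi)=BW(x\psi)\ \text{ if }\psi(\infty)=0.
\end{equation}

Fix the number of moments $m\ge1$.
With $\tau_i=\lambda_i/\eta$, let $C\in\mathbb{C}^{t\times\ell m}$ have the rows
\[
\bigl(1+\tau_i^2+\dots+\tau_i^{2m-2}\bigr)^{-1/2}\,[\bs{c}_i,\tau_i\bs{c}_i,\dots,\tau_i^{m-1}\bs{c}_i],\qquad i=1,\dots,t.
\]
In terms of its $t$th singular value, define
\begin{equation}\label{eq:kappa}
\kappa(V)=\|V^\HH BV\|_2\big/\sigma_t(C)^2\ \in[1,\infty].
\end{equation}
The exact moment matrix of~\cite{IMT2} is $S=[S_0,\dots,S_{m-1}]$ with $S_k=\sum_{i\le t}\lambda_i^k\bs{x}_i\bs{c}_i$.
Hence $\kappa(V)<\infty$ is equivalent to the assumption $\operatorname{rank}S=t$ made there.

\subsection{Quadrature points}
Put $\xi(x)=(1+x)/(1-x)$ and $v(x)=\sqrt{\xi(x)}$.
The function $\xi$ maps $E$ onto the closed negative real axis, including $\infty$, and $v$ maps $D$ conformally onto the right half-plane.
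The Green function of $D$ and the potential of points $z_1,\dots,z_{N_0}\in D$ are
\[
g(x,z)=\log\left|\frac{v(x)+\overline{v(z)}}{v(x)-v(z)}\right|,\qquad U(x)=\sum_{j=1}^{N_0}g(x,z_j).
\]
For $-1<\alpha<x<1$, direct calculation gives
\begin{equation}\label{eq:cosh}
\cosh g(x,\alpha)=\frac{\xi(x)+\xi(\alpha)}{\xi(x)-\xi(\alpha)}=x+\frac{1-x^2}{x-\alpha}.
\end{equation}
By the maximum principle, a filter with poles among $z_1,\dots,z_{N_0}$ obeys the Bernstein--Walsh inequality
\begin{equation}\label{eq:BW}
|\psi(x)|\le\|\psi\|_E\,e^{U(x)},\qquad x\in D.
\end{equation}

We parametrize $D$ by
\[
\varphi(s)=\eta\sn(2K's/\pi),\qquad s\in\Sigma=\{s:|\im s|<\pi/2\},
\]
and put $s_*=\pi K/(2K')$, so that $\log(1/q)=\pi^2/(2s_*)$.
We use the following standard properties of $\sn$~\cite{Akhiezer}.
The function $\varphi$ maps $\Sigma$ onto $D$, the edges of $\Sigma$ onto $E$, and $[-s_*,s_*]$ onto $\Omega$.
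It maps the rectangle $|\re s|<s_*$, $0<\im s<\pi/2$ bijectively onto the upper half-plane.
The preimages of $\varphi(s_0)$ in $\Sigma$, with multiplicity, are $s_0+4ps_*$ and $2s_*-s_0+4ps_*$, $p\in\mathbb{Z}$.
Since $1-\eta^2\sn^2=\dn^2$,
\begin{equation}\label{eq:Phi2}
\Phi(\kappa,\delta)=\frac1{\pi^2}\int_{-s_*}^{s_*}\log\Bigl[\kappa\Bigl(1+\frac{1-\varphi(s)^2}{\eta\delta}\Bigr)\Bigr]\dd s.
\end{equation}

The Green function of the strip is
\[
g_\Sigma(s,s')=\frac12\log\frac{\cosh\re(s-s')+\cos\im(s+s')}{\cosh\re(s-s')-\cos\im(s-s')}.
\]
For real $y$ and $0\le\tau\le\pi/2$, let
\[
G_\tau(y)=2g_\Sigma(y\pm\ii\tau,0)=4\sum_{p=1,3,5,\dots}p^{-1}e^{-p|y|}\cos p\tau .
\]
Then $0\le G_\tau(y)\le G_0(y)=2\log\coth(|y|/2)$, and termwise integration gives
\begin{equation}\label{eq:G}
\int_{\mathbb{R}}G_\tau(y)\dd y=\pi^2-2\pi\tau,\qquad\int_{\mathbb{R}}|y|G_0(y)\dd y=8\sum_{p=1,3,5,\dots}p^{-3}<0.86\,\pi^2 .
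\end{equation}

\begin{lemma}\label{lm:unfold}
For $z\in D$, we have $g(\varphi(s),z)=\sum_{s'}g_\Sigma(s,s')$, where $s'$ runs over the preimages of $z$.
Moreover, any $N_0$ points in $D$ satisfy
\begin{equation}\label{eq:mean}
\int_{-s_*}^{s_*}2U(\varphi(s))\dd s\le\pi^2N_0 .
\end{equation}
\end{lemma}
\begin{proof}
The two sides of the identity have the same logarithmic singularities.
Their difference is harmonic in $\Sigma$, has period $4s_*$, and vanishes on the edges, so it is zero.
The translates of $[-s_*,s_*]$ and $[s_*,3s_*]$ by multiples of $4s_*$ tile $\mathbb{R}$.
Hence $\int_{-s_*}^{s_*}2g(\varphi(s),\varphi(s_0))\dd s=\int_{\mathbb{R}}G_{|\im s_0|}\le\pi^2$.
Summing over the points proves \eqref{eq:mean}.
\end{proof}

Inequality \eqref{eq:mean} is the classical averaging against the equilibrium measure of a condenser~\cite{Gonchar}.
The next lemma is a converse: a slowly varying profile can be realized with a bounded loss by nonreal points.
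Tapering the density of points toward a singularity is an idea from rational approximation~\cite{Ganelius,TNW}.
We need a version whose constant is uniform in $\eta$ and $N_0$.

\begin{lemma}\label{lm:points}
Let $f\in C^1(\mathbb{R})$ be even and $2s_*$-periodic, with $f\ge6$ and $|f'|\le\Lambda\le2$.
Assume that $N_0=\pi^{-2}\int_{-s_*}^{s_*}f$ is an integer.
Define $s_j$ for $j\in\mathbb{Z}$ and $z_j$ for $j=1,\dots,N_0$ by
\begin{equation}\label{eq:points}
\frac1{\pi^2}\int_{-s_*}^{s_j}f(s)\dd s=j-\frac12,\qquad z_j=\varphi(s_j+\ii\vartheta),\qquad\vartheta=\frac{1}{2\max f}.
\end{equation}
Then the $z_j$ are distinct points of the upper half-plane, and
\[
2U(\varphi(s))\ge f(s)-2.65-0.86\,\Lambda,\qquad s\in\mathbb{R}.
\]
\end{lemma}
\begin{proof}
The first claim follows from $|s_j|<s_*$ for $1\le j\le N_0$.
By the symmetries of $f$, the real parts of the preimages of $z_1,\dots,z_{N_0}$ are exactly the $s_j$, $j\in\mathbb{Z}$.
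Thus $2U(\varphi(s))=\sum_{j\in\mathbb{Z}}G_\vartheta(s-s_j)$ by Lemma~\ref{lm:unfold}.
Put $\nu=f/\pi^2$, note that $|\nu'|\le\nu/3$, and define
\[
\Delta(s+\ii\tau)=\sum_{j\in\mathbb{Z}}G_\tau(s-s_j)-(G_\tau*\nu)(s).
\]

We first show that $\Delta\ge-2.33$ on the real axis.
Fix $s\notin\{s_j\}$.
For $y>0$, let $w_\pm(y)=\int_0^y\nu(s\pm y')\dd y'$, and define $h_\pm$ by $h_\pm(w_\pm(y))=G_0(y)$.
At $w=w_\pm(y)$,
\[
-h_\pm'(w)=\frac{2}{\nu(s\pm y)\sinh y}.
\]
This decreases in $y$ because $|\nu'|/\nu<\coth y$, so $h_\pm$ is convex.
Also $w_\pm(y)\le3(e^{y/3}-1)\nu(s\pm y)$.
Using $3\sinh(y/6)\le\sinh(y/2)$, we obtain
\[
-wh_\pm'(w)\le\frac{12e^{y/6}\sinh(y/6)}{\sinh y}\le\frac{4}{e^{y/3}+e^{-2y/3}}\le\frac{2^{8/3}}{3}<2.12 .
\]
Let $s+y_+$ and $s-y_-$ be the two $s_j$ adjacent to $s$, and put $\theta_\pm=w_\pm(y_\pm)$, so that $\theta_++\theta_-=1$.
The trapezoidal rule overestimates the integral of a convex function.
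Together with integration by parts on $(0,\theta_\pm)$, this gives
\[
\sum_{p\ge0}h_\pm(\theta_\pm+p)\ge\frac{h_\pm(\theta_\pm)}2+\int_{\theta_\pm}^\infty h_\pm
\ge\int_0^\infty h_\pm+\Bigl(\frac12-\theta_\pm\Bigr)G_0(y_\pm)-2.12\,\theta_\pm .
\]
Adding the two inequalities yields
\[
\Delta(s)\ge-2.12-\bigl(\tfrac12-\theta_+\bigr)\bigl(G_0(y_-)-G_0(y_+)\bigr).
\]
By symmetry, assume $\theta_+\le\theta_-$.
Then $\nu(s)(1-e^{-y_+})\le\theta_+\le\theta_-\le\nu(s)(e^{y_-}-1)$, whence $\coth(y_-/2)\le2+\coth(y_+/2)$.
Since $\nu\ge6/\pi^2$,
\[
G_0(y_-)-G_0(y_+)\le2\log\bigl(1+2\tanh(y_+/2)\bigr)\le2y_+\le\pi^2\theta_+/3 .
\]
Therefore $\Delta(s)\ge-2.12-\pi^2/48>-2.33$.

The function $\Delta$ is harmonic for $0<\tau<\pi/2$, periodic in $s$, and zero for $\tau=\pi/2$.
It is continuous up to the real axis as a function with values in $(-\infty,\infty]$.
The minimum principle gives $\Delta(s+\ii\vartheta)\ge-2.33$.
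Finally, \eqref{eq:G} gives
\[
(G_\vartheta*\nu)(s)\ge(1-2\vartheta/\pi)f(s)-0.86\,\Lambda\ge f(s)-1/\pi-0.86\,\Lambda,
\]
and $2.33+1/\pi<2.65$.
\end{proof}

\subsection{Filters inside and outside $\Omega$}
We next construct weights for arbitrary points.
Part~(a) below is the classical Chebyshev--Markov function, written through even and odd parts as in Newman's construction~\cite{Newman}.
Part~(b) places a sign change at a prescribed point $\alpha$.

\begin{lemma}\label{lm:filters}
Let $z_1,\dots,z_{N_0}$ be distinct nonreal points with potential $U$.
\begin{enumerate}
\item[(a)] There is a filter $\psi_*$ with $\|\psi_*\|_E\le1$ and $|\psi_*|=\cosh U$ on $(-1,1)$.
\item[(b)] For each $\alpha\in(-1,1)$, there is a filter $\psi_\alpha$ with $\psi_\alpha(\infty)=0$ such that the function $\Psi(x)=(x-\alpha)(1-x)|\psi_\alpha(x)|^2$ satisfies
\[
\Psi\ge-1\ \text{ on }E,\qquad\Psi(x)>\tfrac14\bigl(e^{2U(x)-g(x,\alpha)}-2\bigr)\ \text{ for }\alpha<x<1.
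\]
\end{enumerate}
\end{lemma}
\begin{proof}
With $v_j=v(z_j)$, write
\[
h(v)=\prod_j(v+v_j)(v+\overline{v_j})=h_0(v^2)+vh_1(v^2),\qquad Q(\xi)=\prod_j(\xi-v_j^2).
\]
The polynomials $h_0$ and $h_1$ are real, of degrees at most $N_0$ and $N_0-1$.
Expanding $h(v)h(-v)$ gives
\begin{equation}\label{eq:Pell}
h_0(\xi)^2-\xi h_1(\xi)^2=|Q(\xi)|^2,\qquad\xi\in\mathbb{R}.
\end{equation}
For $x\in(-1,1)$, we also have $h(v)/h(-v)=e^{2U}$.
Hence $h(\pm v)=|Q|e^{\pm U}$ there, that is,
\begin{equation}\label{eq:hyp}
h_0=|Q|\cosh U,\qquad vh_1=|Q|\sinh U.
\end{equation}
For any polynomial $p$ of degree at most $N_0$, the quotient $p(\xi(x))/Q(\xi(x))$ is a filter.
Since $\xi\le0$ on $E$, the choice $\psi_*=h_0/Q$ proves~(a).

For (b), put $v_\alpha=v(\alpha)$, $\tilde v=v_\alpha\tanh U(\alpha)\in[0,v_\alpha]$, and $p(\xi)=\xi h_1(\xi)-\tilde vh_0(\xi)$.
By \eqref{eq:hyp}, $p(v_\alpha^2)=0$.
Therefore
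\[
\psi_\alpha(x)=\sqrt{\frac{1-\alpha}{2}}\;\frac{p(\xi(x))}{(x-\alpha)\,Q(\xi(x))}
\]
is a filter vanishing at infinity.
The identity $\xi-v_\alpha^2=2(x-\alpha)/[(1-x)(1-\alpha)]$ gives
\[
\Psi=\frac{p^2}{(\xi-v_\alpha^2)|Q|^2}.
\]
For $\xi\le0$, the Cauchy--Schwarz inequality and \eqref{eq:Pell} yield
\[
p^2\le(|\xi|+\tilde v^2)(|\xi|h_1^2+h_0^2)\le(v_\alpha^2-\xi)|Q|^2 ,
\]
so $\Psi\ge-1$ on $E$.
For $\alpha<x<1$, put $\chi=e^{2U(x)-g(x,\alpha)}=e^{2U}(v-v_\alpha)/(v+v_\alpha)$.
If $\chi<1$, the claim follows from $\Psi\ge0$.
Otherwise,
\[
p/|Q|\ge v\sinh U-v_\alpha\cosh U=\tfrac12\bigl[(v-v_\alpha)e^U-(v+v_\alpha)e^{-U}\bigr]\ge0.
\]
Squaring and dividing by $v^2-v_\alpha^2$ gives $\Psi\ge(\chi-2+\chi^{-1})/4>(\chi-2)/4$.
\end{proof}

To accommodate $m$ moments, we add $m-1$ auxiliary points in the lower half-plane and define
\begin{equation}\label{eq:aux}
\zeta_j=\eta e^{-\ii\pi j/m}\quad(1\le j\le m-1),\qquad\phi_k(x)=\frac{(x/\eta)^k}{\prod_{j=1}^{m-1}\bigl((x-\zeta_j)/\eta\bigr)}\quad(0\le k\le m-1).
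\end{equation}
For real $\tau$, we have $\prod_{j=1}^{m-1}|\tau-e^{-\ii\pi j/m}|^2=\sum_{k=0}^{m-1}\tau^{2k}$.
Hence $\sum_k|\phi_k|^2=1$ on $\mathbb{R}\cup\{\infty\}$.
For $\bs{y}\in\mathbb{C}^{\ell m}$ with blocks $\bs{y}_0,\dots,\bs{y}_{m-1}\in\mathbb{C}^\ell$, put $d_j(\bs{y})=\sum_k\phi_k(\lambda_j)\bs{c}_j\bs{y}_k$.
The definition of $C$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:d}
|d_j(\bs{y})|=|(C\bs{y})_j|\quad(j\le t),\qquad\sum_{j>t}|d_j(\bs{y})|^2\le\sum_{j,k}|\bs{c}_j\bs{y}_k|^2\le\|V^\HH BV\|_2\|\bs{y}\|_2^2 .
\end{equation}

\subsection{Verification of eigenvalues}
We list the auxiliary points after $z_1,\dots,z_{N_0}$, so that $N=N_0+m-1$.
For real $\alpha$ and $\beta$, form
\[
\mathcal{Y}_\alpha=[(z_1-\alpha)Y_1-V,\dots,(z_N-\alpha)Y_N-V],\qquad T(\alpha,\beta)=-\mathcal{Y}_\alpha^\HH B\,\mathcal{Y}_\beta .
\]
For $\bs{w}\in\mathbb{C}^{\ell N}$ with blocks $\bs{w}_1,\dots,\bs{w}_N$, \eqref{eq:W} gives
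\begin{equation}\label{eq:T}
\bs{w}^\HH T(\alpha,\beta)\bs{w}=\sum_{i=1}^n(\lambda_i-\alpha)(\beta-\lambda_i)\Bigl|\sum_{j=1}^N\frac{\bs{c}_i\bs{w}_j}{z_j-\lambda_i}\Bigr|^2,
\end{equation}
where a term with $\lambda_i=\infty$ means its limit $-|\sum_j\bs{c}_i\bs{w}_j|^2$.
Thus $T(\alpha,\beta)$ is Hermitian.
Let $n_+(\alpha,\beta)$ be the number of its positive eigenvalues.
For $\alpha<\beta$, each eigenvalue in $(\alpha,\beta)$ contributes a form of rank at most one to \eqref{eq:T}, and all other terms are nonpositive.
Hence $(\alpha,\beta)$ contains at least $n_+(\alpha,\beta)$ eigenvalues of \eqref{eq:gevp}.
This is Lehmann's principle~\cite{Lehmann}.
As $(-1,1)$ contains exactly $t$ eigenvalues, the numbers
\begin{equation}\label{eq:bounds}
\begin{aligned}
\underline\lambda_i&=\sup\bigl(\{-\eta\}\cup\{\alpha\in\Omega:n_+(\alpha,1)\ge t-i+1\}\bigr),\\
\overline\lambda_i&=\inf\bigl(\{\eta\}\cup\{\beta\in\Omega:n_+(-1,\beta)\ge i\}\bigr)
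\end{aligned}
\end{equation}
satisfy $\underline\lambda_i\le\lambda_i\le\overline\lambda_i$ for every $V$ and every choice of points.
The potential controls their accuracy.

\begin{theorem}\label{th:any}
Let $z_1,\dots,z_{N_0}$ be distinct nonreal points, different from the $\zeta_j$, and let $U$ be their potential.
Let $\delta>0$, $\kappa(V)\le\kappa<\infty$, and assume
\begin{equation}\label{eq:cond}
e^{2U(x)}\ge12\kappa\Bigl(1+\frac{1-x^2}{\eta\delta}\Bigr)\qquad\text{for }x=\lambda_1,\dots,\lambda_t .
\end{equation}
Then $\lambda_i-\delta\rho\le\underline\lambda_i\le\lambda_i\le\overline\lambda_i\le\lambda_i+\delta\rho$ for $i=1,\dots,t$.
\end{theorem}
\begin{proof}
Recall that $\rho=\eta$, and put $\alpha=\lambda_i-\eta\delta$.
To prove $\underline\lambda_i\ge\alpha$, we may assume $\alpha>-\eta$.
For $x=\lambda_j$ with $i\le j\le t$, \eqref{eq:cosh} gives $e^{g(x,\alpha)}\le2(1+(1-x^2)/(\eta\delta))$.
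Lemma~\ref{lm:filters}(b), \eqref{eq:cond}, and $\kappa\ge1$ then yield
\[
\Psi(\lambda_j)>(6\kappa-2)/4\ge\kappa,\qquad j=i,\dots,t.
\]
Let $\bs{e}\in\mathbb{C}^t$ be nonzero and supported on the indices $i,\dots,t$.
Let $\bs{y}$ be the minimum norm solution of $C\bs{y}=\bs{e}$, so that $\|\bs{y}\|_2\le\|\bs{e}\|_2/\sigma_t(C)$.
Each $\psi_\alpha\phi_k$ is a filter for the $N$ points and vanishes at infinity.
Hence there is a vector $\bs{w}$, linear in $\bs{e}$, with
\[
\psi_\alpha(x)\sum_k\phi_k(x)\bs{y}_k=\sum_{j=1}^N\frac{\bs{w}_j}{z_j-x}.
\]
By \eqref{eq:T} and \eqref{eq:d},
\[
\bs{w}^\HH T(\alpha,1)\bs{w}=\sum_{j=1}^n\Psi(\lambda_j)|d_j(\bs{y})|^2>\kappa\|\bs{e}\|_2^2-\|V^\HH BV\|_2\|\bs{y}\|_2^2\ge0.
\]
Thus $T(\alpha,1)$ is positive definite on a subspace of dimension $t-i+1$, and $\underline\lambda_i\ge\alpha$.
Applying this to $-A$ and the negated points, whose potential is $U(-x)$, bounds $\overline\lambda_i$.
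\end{proof}

We now match the points to \eqref{eq:cond}.
Given $\kappa\ge1$ and $\delta>0$, put $N_0=\lceil\Phi(10^3\kappa,\delta)\rceil$ and
\begin{equation}\label{eq:f}
f(s)=\log\Bigl[10^3\kappa\Bigl(1+\frac{1-\varphi(s)^2}{\eta\delta}\Bigr)\Bigr]+\bigl(N_0-\Phi(10^3\kappa,\delta)\bigr)\log\frac1q .
\end{equation}

\begin{theorem}\label{th:main}
Take the points \eqref{eq:points} for the profile \eqref{eq:f}, together with the points \eqref{eq:aux}.
Their number is
\[
N=\lceil\Phi(10^3\kappa,\delta)\rceil+m-1 .
\]
The intervals $[\underline\lambda_i,\overline\lambda_i]$ contain $\lambda_i$, $i=1,\dots,t$.
If $\kappa(V)\le\kappa$, their radii are at most $\delta\rho$.
\end{theorem}
\begin{proof}
The function $f$ is even and $2s_*$-periodic, and $f\ge\log10^3>6$.
By \eqref{eq:Phi2}, $\pi^{-2}\int_{-s_*}^{s_*}f=N_0$.
On the real axis $|\cn|\le\dn$, so $|(\log\dn)'|=\eta^2|\sn\cn|/\dn\le\eta^2$.
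Also $K'=\int_0^{\pi/2}(\cos^2\theta+\eta^2\sin^2\theta)^{-1/2}\dd\theta\le\pi/(2\eta)$.
Hence $|f'|\le2\eta^2\cdot2K'/\pi\le2$, and Lemma~\ref{lm:points} gives $2U(\varphi(s))\ge f(s)-4.37$.
As $10^3e^{-4.37}>12$, condition \eqref{eq:cond} holds throughout $\Omega$.
\end{proof}

\begin{remark}\label{rm:trap}
Theorem~\ref{th:any} improves the rate in \eqref{eq:IMT} even for the linear systems solved in~\cite{IMT2}.
Take $m=1$, even $N$, and $z_j=\eta e^{\ii\pi(2j-1)/N}$.
With the Chebyshev polynomial $T_N$, the filter $x^NT_N(1/x)/(x^N+\eta^N)$ has modulus at most one on $E$.
Its numerator is at least $(1+\eta')^N/2$ on $\Omega$.
So \eqref{eq:BW} gives $e^U\ge\frac14((1+\eta')/\eta)^N$ on $\Omega$, and the radii decay at least like $(\eta/(1+\eta'))^{2N}$.
The factor $(1-\eta)^{-1}$ in the number of points becomes $(1-\eta)^{-1/2}$.
\end{remark}

\subsection{Verification of eigenvectors}
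For eigenvectors, we use a constant profile.
Let $N_0$ satisfy $q^{N_0}\le e^{-6}$, and take the points \eqref{eq:points} for $f\equiv N_0\log(1/q)$.
Since $4e^{2.65}<64$, Lemmas~\ref{lm:points} and~\ref{lm:filters}(a) give
\begin{equation}\label{eq:psistar}
\|\psi_*\|_E\le1,\qquad|\psi_*|\ge\tfrac18q^{-N_0/2}\ \text{ on }\Omega.
\end{equation}
This is the rate of the classical elliptic filter.
We first use it to replace the truncation error bounds of~\cite{IMT2}.
In place of \eqref{eq:aux}, add the $m$ points $\zeta_j'=\eta e^{-\ii\pi(2j-1)/(2m)}$, $j=1,\dots,m$, so that $N=N_0+m$.
Define
\[
\varepsilon_N=\bigl(128\,\eta^{2m}q^{N-m}\bigr)^{1/2},\qquad\psi(x)=\frac{\varepsilon_N\psi_*(x)}{\prod_{j=1}^m(x-\zeta'_j)},\qquad S_k^{(N)}=W(x^k\psi),\quad0\le k\le m-1.
\]
By \eqref{eq:W}, the projected matrices keep their block Hankel form:
\[
(S_i^{(N)})^\HH BS_j^{(N)}=\mathsf{M}_{i+j}^{(N)},\qquad(S_i^{(N)})^\HH AS_j^{(N)}=\mathsf{M}_{i+j+1}^{(N)},\qquad\mathsf{M}_k^{(N)}=\sum_{p=1}^r\lambda_p^k|\psi(\lambda_p)|^2\bs{c}_p^\HH\bs{c}_p .
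\]
Following~\cite{IMT2}, let $\mathsf{M}^{(N)}_{k,\mathrm{out}}$ be the part of this sum with $p>t$, and split
\[
S_{k,\mathrm{in}}^{(N)}=\sum_{p\le t}\lambda_p^k\psi(\lambda_p)\bs{x}_p\bs{c}_p,\qquad S_{k,\mathrm{out}}^{(N)}=S_k^{(N)}-S_{k,\mathrm{in}}^{(N)}.
\]

\begin{theorem}\label{th:moments}
Let $B$ be positive semidefinite and $q^{N-m}\le e^{-6}$.
Then $|\psi|\ge1$ on $\Omega$.
For every $\zeta\in\mathbb{C}$ with $|\zeta|\le1$ that is not an eigenvalue,
\begin{align}
\|\mathsf{M}^{(N)}_{k,\mathrm{out}}\|_2&\le128\,\eta^{2m}q^{N-m}\,\|V^\HH BV\|_2,&&0\le k\le2m-1,\label{eq:Mout}\\
\|S^{(N)}_{k,\mathrm{out}}\|_2&\le2\varepsilon_N\,\|(\zeta B-A)^{-1}B^{1/2}\|_2\,\|V^\HH BV\|_2^{1/2},&&0\le k\le m-1.\label{eq:Sout}
\end{align}
If $\kappa(V)<\infty$, the range of $S^{(N)}_{\mathrm{in}}=[S^{(N)}_{0,\mathrm{in}},\dots,S^{(N)}_{m-1,\mathrm{in}}]$ is $\operatorname{span}\{\bs{x}_1,\dots,\bs{x}_t\}$.
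\end{theorem}
\begin{proof}
For real $x$, we have $\prod_j|x-\zeta_j'|^2=x^{2m}+\eta^{2m}$.
By \eqref{eq:psistar}, $|\psi|\ge1$ on $\Omega$, and $|x|^k|\psi(x)|^2\le\varepsilon_N^2$ on $E$ for $0\le k\le2m$.
Thus $\mathsf{M}^{(N)}_{k,\mathrm{out}}$ lies between $\pm\varepsilon_N^2V^\HH BV$ in the semidefinite order, which proves \eqref{eq:Mout}.
The filter $\tilde\psi=(\zeta-x)x^k\psi$ satisfies $\|\tilde\psi\|_E\le2\varepsilon_N$ for $k\le m-1$.
Equations \eqref{eq:W} and \eqref{eq:gevp} give
\[
(\zeta B-A)S^{(N)}_{k,\mathrm{out}}=B^{1/2}\sum_{p=t+1}^n\tilde\psi(\lambda_p)\bs{u}_p\bs{c}_p .
\]
The $\bs{u}_p$ are orthonormal, so the sum has norm at most $2\varepsilon_N\|B^{1/2}V\|_2$.
This proves \eqref{eq:Sout}.
Finally, $S^{(N)}_{\mathrm{in}}=[\bs{x}_1,\dots,\bs{x}_t]D_1CD_2$ with nonsingular diagonal matrices $D_1$ and $D_2$.
\end{proof}

\begin{remark}
If $\kappa(V)<\infty$, the Rayleigh--Ritz procedure on the range of $S^{(N)}_{\mathrm{in}}$ gives the wanted eigenpairs exactly.
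The spectral norm bounds every entry, so \eqref{eq:Mout} and \eqref{eq:Sout} can replace \cite[Theorems~2.4 and~2.7]{IMT2} in \cite[Algorithm~2.1]{IMT2}, with the new points and weights.
If $B$ is positive definite, the choice $\zeta=\ii$ gives $\|(\zeta B-A)^{-1}B^{1/2}\|_2\le\|B^{-1}\|_2^{1/2}$, the constant used there.
For singular $B$, it suffices to bound $\|B\|_2$ and one norm $\|(\zeta B-A)^{-1}\|_2$.
\end{remark}

We also record a bound in terms of $\kappa(V)$.
Angles between subspaces are measured after multiplication by $B^{1/2}$.

\begin{theorem}\label{th:angle}
Let $\kappa(V)<\infty$ and $q^{N_0}\le e^{-6}$.
With $\psi_*$ as in \eqref{eq:psistar} and the points \eqref{eq:aux}, form $\hat S=[W(\psi_*\phi_0),\dots,W(\psi_*\phi_{m-1})]$ from $N=N_0+m-1$ linear systems.
Let $\mathcal{Z}$ be spanned by orthonormal eigenvectors of $\hat S^\HH B\hat S$ for its $t$ largest eigenvalues.
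Then the largest angle $\theta$ between $\hat S\mathcal{Z}$ and $\operatorname{span}\{\bs{x}_1,\dots,\bs{x}_t\}$ satisfies
\[
\sin^2\theta\le64\,\kappa(V)\,q^{N-m+1}.
\]
\end{theorem}
\begin{proof}
We have $B^{1/2}\hat S\bs{y}=\sum_j\psi_*(\lambda_j)d_j(\bs{y})\bs{u}_j$.
By \eqref{eq:d} and \eqref{eq:psistar}, the terms with $j\le t$ show that $\sigma_t(B^{1/2}\hat S)\ge q^{-N_0/2}\sigma_t(C)/8$.
For a unit vector $\bs{y}\in\mathcal{Z}$, the whole sum has at least this norm, while its part with $j>t$ has norm at most $\|V^\HH BV\|_2^{1/2}$.
\end{proof}

\subsection{Implementation}
Algorithm~\ref{alg} collects the steps for eigenvalues.
It never forms $\psi_\alpha$, which serves only in the proof.
Since $T(\alpha,\beta)$ is affine in each argument, candidates for \eqref{eq:bounds} come from two Hermitian pencils of order $\ell N$.
Any interval that passes line~4 is rigorous, even if the points are rounded or $\kappa(V)$ exceeds the guess $\kappa$.
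Like \eqref{eq:IMT}, the radii in Theorem~\ref{th:main} account for truncation only, and rounding errors enlarge them.

\begin{algorithm}[ht]
\caption{Graded elliptic quadrature approach.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE normalized $A$ and $B$, and $V$, $t$, $m$, $\eta$, $\kappa$, $\delta$.
\ENSURE intervals $[\alpha_i,\beta_i]\ni\lambda_i$, $i=1,\dots,t$.
\STATE Compute the points from \eqref{eq:f}, \eqref{eq:points}, and \eqref{eq:aux}.
\STATE Enclose $Y_1,\dots,Y_N$ by a verified linear solver~\cite{Rump}.
\STATE In floating-point arithmetic, find $\alpha_i,\beta_i\in\Omega$ just outside $[\underline\lambda_i,\overline\lambda_i]$, and matrices $Z_i$ and $Z_i'$ with $t-i+1$ and $i$ columns on whose ranges $T(\alpha_i,1)$ and $T(-1,\beta_i)$ appear positive definite.
\STATE Verify that $Z_i^\HH T(\alpha_i,1)Z_i$ and $(Z_i')^\HH T(-1,\beta_i)Z_i'$ are positive definite.
If no candidate is found or a test fails, set $\alpha_i=-\eta$ or $\beta_i=\eta$, respectively.
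\end{algorithmic}
\end{algorithm}

\begin{remark}
The points \eqref{eq:points} do not force large weights.
For a filter $\psi$ with these poles, letting $x\to z_j$ in \eqref{eq:BW} and using $v'=v/(1-x^2)$ gives $|\omega_j|\le2|1-z_j^2|\,\|\psi\|_E\exp\sum_{i\ne j}g(z_j,z_i)$.
By Lemma~\ref{lm:unfold} and the monotonicity of $G_0$,
\[
2\sum_{i\ne j}g(z_j,z_i)\le\sum_{i\in\mathbb{Z}\setminus\{j\}}G_0(s_j-s_i)\le\pi^{-2}(G_0*f)(s_j)\le\max f.
\]
In particular, the filter $8q^{N_0/2}\psi_*$ from \eqref{eq:psistar}, whose modulus is at least one on $\Omega$, has $|\omega_j|\le16|1-z_j^2|$ for $j=1,\dots,N_0$.
\end{remark}

\section{Optimality and comparisons}\label{sec:opt}

\subsection{Lower bounds}
An \emph{$N$-point method} fixes $z_1,\dots,z_N\in\mathbb{C}$ without knowledge of $A$ and $V$.
It receives $B$, $V$, $t$, and the exact $Y_1,\dots,Y_N$, and returns an arbitrary function of these data.
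The points may depend on $n$, $\ell$, $m$, $t$, $\eta$, $\kappa$, and $\delta$.
They may be real, in which case pencils with an eigenvalue at one of them are excluded.
They may also be repeated, in which case the $p$th occurrence of $z$ supplies $[(zB-A)^{-1}B]^pV$.
The data determine $AY_j$.
So, once $t$ and $\hat\rho$ are given, the model covers the methods of~\cite{IMT1,IMT2} and Section~\ref{sec:method}, as well as iterated filters with prescribed poles.

We use the adversary argument of information-based complexity~\cite{NY} and construct two matrices that produce the same data.
Let $U$ be the potential of those $z_j$ that lie in $D$.
Let $\mathcal{R}$ be the real space of dimension $2N+1$ consisting of the functions
\[
R(x)=\frac{p(x)}{\prod_{j=1}^N(x-z_j)(x-\overline{z_j})},\qquad p\text{ real},\quad\deg p\le2N.
\]
Suppose $\|R\|_E<\infty$.
Multiply $R$ by the Blaschke product in $v$ with zeros $v(z_j)$ and $\overline{v(z_j)}$, $z_j\in D$, which equals $e^{-2U}$ on $(-1,1)$.
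The result is analytic in $D$ and bounded by $\|R\|_E$.
Hence, by the Schwarz--Pick lemma, all $x,x'\in\Omega\setminus\{z_j\}$ satisfy
\begin{equation}\label{eq:Pick}
|R(x)|e^{-2U(x)}\le\|R\|_E,\qquad\bigl|R(x)e^{-2U(x)}-R(x')e^{-2U(x')}\bigr|\le2e^{-g(x,x')}\|R\|_E .
\end{equation}

\begin{lemma}\label{lm:dual}
Let $\mathcal{L}$ be a linear functional on $\mathcal{R}$ with $|\mathcal{L}(R)|\le\beta\|R\|_E$ whenever $\|R\|_E<\infty$, and let $\beta'>\beta$.
Then $\mathcal{L}(R)=\int R\dd\nu$ on $\mathcal{R}$ for a signed measure $\nu$ of total variation at most $\beta'$, carried by at most $2N+1$ finite points of $E\setminus\{z_j\}$.
\end{lemma}
\begin{proof}
Let $y_1,y_2,\dots$ be finite points of $E\setminus\{z_j\}$ that are dense in $E$.
For some $p$, we have $|\mathcal{L}(R)|\le\beta'\max_{i\le p}|R(y_i)|$ on $\mathcal{R}$.
Otherwise, a limit point $R\ne0$ of normalized counterexamples would satisfy $\beta'\|R\|_E\le|\mathcal{L}(R)|<\infty$, contrary to the hypothesis.
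The Hahn--Banach theorem now gives $\nu$ on $\{y_1,\dots,y_p\}$.
If $\nu$ has more than $2N+1$ atoms, the corresponding evaluations are linearly dependent on $\mathcal{R}$.
Move the weights along such a dependence, in a direction that does not increase the total variation, until one of them vanishes.
Repeating this step proves the lemma.
\end{proof}

\begin{theorem}\label{th:lower}
Let $\kappa>1$, $0<\delta\le1/2$, and $n\ge\ell(2N+3)$.
Apply an $N$-point method to the problems with $B=\mathrm{I}_n$ that have $t=\ell$ eigenvalues in $\Omega$ and all others in $E$.
\begin{enumerate}
\item[(a)] Suppose that it returns intervals which contain $\lambda_1,\dots,\lambda_t$ whenever $\kappa(V)<\infty$ and have radii at most $\delta\rho$ whenever $\kappa(V)\le\kappa$.
Then
\[
N\ge\Phi\bigl((\kappa-1)/6,\,\delta\bigr).
\]
\item[(b)] Suppose that it returns a $t$-dimensional subspace whose largest angle to the wanted eigenspace has sine at most $\delta$ whenever $\kappa(V)\le\kappa$.
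Then
\[
N\ge\log\Bigl(\frac{3(\kappa-1)}{4\delta^2}\Bigr)\Big/\log\frac1q .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
It suffices to construct examples with $\ell=1$ and $n=2N+3$.
For the general case, take Kronecker products with $\mathrm{I}_\ell$, then append eigenvalues from $E\setminus\{z_j\}$ to $A$ and zero rows to $V$.
This does not change $\kappa(V)$.

A positive measure $\mu$ with at most $n$ atoms is realized by a diagonal matrix $A$ whose entries are the atoms, and by the vector $V$ of square roots of the masses, padded in the same way.
If $\mu$ has exactly one atom $x$ in $\Omega$, then $\kappa(V)=\mu(\mathbb{R})/\mu(\{x\})$ for every $m$.
The entries of the Gram matrix of $V,Y_1,\dots,Y_N$ are integrals of functions in $\mathcal{R}+\ii\mathcal{R}$ against $\mu$.
We write $[x]$ for the unit mass at $x$.

(a) Let $x,x'\in\Omega\setminus\{z_j\}$ with $|x-x'|>2\eta\delta$.
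We claim that
\begin{equation}\label{eq:necessary}
(\kappa-1)e^{-2U(x)}\le2e^{-g(x,x')}.
\end{equation}
If not, apply Lemma~\ref{lm:dual} to the second functional in \eqref{eq:Pick} with $\beta'=(\kappa-1)e^{-2U(x)}$.
Write $\nu=\nu^+-\nu^-$ for the Jordan decomposition.
The positive measures
\[
\mu=e^{-2U(x)}[x]+\nu^-,\qquad\mu'=e^{-2U(x')}[x']+\nu^+
\]
give the same integrals on $\mathcal{R}$, so their realizations have the same Gram matrix.
After a unitary transformation of the second realization, they have the same $V,Y_1,\dots,Y_N$.
The first has $\kappa(V)\le\kappa$, and the second has $\kappa(V)<\infty$.
The common output therefore has radius at most $\eta\delta$ and contains both $x$ and $x'$.
This contradiction proves \eqref{eq:necessary}.

For $0<x\le\eta$, let $x'$ increase to $x-2\eta\delta>-\eta$.
Then \eqref{eq:necessary} and \eqref{eq:cosh} give
\[
e^{2U(x)}\ge\frac{\kappa-1}{2}\Bigl(x+\frac{1-x^2}{2\eta\delta}\Bigr)\ge\frac{\kappa-1}{6}\Bigl(1+\frac{1-x^2}{\eta\delta}\Bigr),
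\]
where we used $x+(1-x^2)/(6\eta\delta)\ge x+(1-x^2)/3\ge1/3$.
By symmetry, the final bound also holds for negative $x$.
Take logarithms, put $x=\varphi(s)$, and integrate.
The assertion follows from \eqref{eq:mean} and \eqref{eq:Phi2}.

(b) Fix $x\in\Omega\setminus\{z_j\}$ and $\beta'>1$.
Apply Lemma~\ref{lm:dual} to $\mathcal{L}(R)=R(x)e^{-2U(x)}$, and realize $\mu=[x]+(\kappa-1)|\nu|/\beta'$.
Then $\kappa(V)\le\kappa$.
Let $\theta$ be the angle between the wanted eigenvector $\bs{x}_1$ and $\mathcal{K}=\operatorname{span}\{V,Y_1,\dots,Y_N\}$.
Every vector in $\mathcal{K}$ has the form $\psi(A)V$ with $|\psi|^2\in\mathcal{R}$ on the real axis, and $\int|\psi|^2\dd|\nu|\ge|\psi(x)|^2e^{-2U(x)}$.
Hence
\[
\tan^2\theta\ge(\kappa-1)e^{-2U(x)}/\beta'.
\]
Since $\dim\mathcal{K}^\perp\ge2$, there is a unitary matrix $P$ that fixes $\mathcal{K}$ pointwise and for which the lines through $\bs{x}_1$ and $P\bs{x}_1$ make the angle $\min(2\theta,\pi/2)$.
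The matrices $A$ and $PAP^\HH$ give the same data and the same $\kappa(V)$.
So this angle is at most $2\arcsin\delta\le\pi/3$.
It follows that $\sin\theta\le\delta$ and $\tan^2\theta\le4\delta^2/3$.
Letting $\beta'\to1$ gives $e^{2U(x)}\ge3(\kappa-1)/(4\delta^2)$, and \eqref{eq:mean} completes the proof.
\end{proof}

Theorems~\ref{th:main} and~\ref{th:lower}(a) prove \eqref{eq:main}.
Part~(b) shows that the base $q$ in Theorem~\ref{th:angle} is optimal, and that no factor like $\eta'$ can be gained for eigenspaces.

\subsection{Effect of the gap}
Suppose first that $\eta\delta\le\eta'^2$.
Since $\dn u\ge\eta'$, the quantity $1+\dn^2u/(\eta\delta)$ lies between $\dn^2u/(\eta\delta)$ and twice that number.
The identity $\dn u\,\dn(K-u)=\eta'$ then gives
\begin{equation}\label{eq:fixedgap}
\Phi(\kappa,\delta)=\log\Bigl(\frac{c\,\kappa\,\eta'}{\eta\delta}\Bigr)\Big/\log\frac1q\qquad\text{for some }c\in[1,2].
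\end{equation}
This is the radius of order $\kappa\hat\rho\,\eta'q^{N-m+1}$ announced in the introduction.

For small gaps, put $L_\delta=\log(1/\delta)$ and $L_\eta=\log(1/(1-\eta))$, and let $\eta\ge1/2$, $\delta\le1/2$, and $\kappa\ge1$.
Then $K=L_\eta/2+O(1)$ and $K'=\pi/2+O(1-\eta)$.
On $[0,K]$, the function $u+\log\dn u$ increases from $0$ to $K+\log\eta'=O(1)$.
The integrand in \eqref{eq:Phi} is therefore $\log\kappa+(L_\delta-2u)_++O(1)$, and
\begin{equation}\label{eq:smallgap}
\Phi(\kappa,\delta)=\frac{L_\eta\log\kappa}{\pi^2}+\frac{L_\delta^2-(L_\delta-L_\eta)_+^2}{2\pi^2}+O(L_\eta+L_\delta+\log\kappa)
\end{equation}
with an absolute constant.

By \eqref{eq:BW} and \eqref{eq:mean}, every filter with $N$ poles has squared worst-case ratio at least $q^N$.
Making that quantity at most $\delta$ takes at least $L_\delta(L_\eta/\pi^2+O(1))$ points.
Now fix $\kappa$ and $m$, and let $\delta\to0$.
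If $L_\eta=L_\delta$, Theorem~\ref{th:main} needs asymptotically half as many.
If $L_\eta/L_\delta\to\infty$, it needs a vanishing fraction.

\begin{remark}
The gap can be removed from the count if eigenvalues in subintervals of $\Omega$ can be counted beforehand.
Let $\delta\le1/2$ and $\kappa(V)\le\kappa$.
Bisect each of $(a,a+\delta\rho)$ and $(b-\delta\rho,b)$ exactly $\lceil\log_2(t+1)\rceil$ times, always keeping an open half with no more eigenvalues than the other.
This gives two intervals free of eigenvalues, of equal length at least $\delta\rho/(2t+2)$.
The wanted eigenvalues beyond them lie within $\delta\rho$ of $a$ or $b$, and their numbers can be counted.
The interval between them has $\eta\ge1/2$ and gap at least $\delta/(2t+2)$.
The proof of Theorem~\ref{th:main} applies to it with the original functions $\phi_k$, because deleting rows of $C$ does not decrease its smallest singular value.
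By \eqref{eq:smallgap}, $O(\log(2t))$ eigenvalue counts and
\[
N\le\frac{1}{2\pi^2}\log^2\frac1\delta+O\Bigl(\log(2\kappa)\log\frac{2t}{\delta}\Bigr)+m
\]
points give radii at most $\delta\rho$, however close the other eigenvalues are to $\Omega$.
\end{remark}

Table~\ref{tbl} evaluates the formulas; it does not report experiments.
The last column guarantees the radii of the enclosures.
The other columns only make the indicated error factor at most $\delta/\kappa$.
Because of the constant $10^3$, the advantage over the optimal ratio appears only for small gaps.
For real $A$, $B$, and $V$, the solution at $\overline{z_j}$ comes free with that at $z_j$; this saving is not included in any column.

\begin{table}[ht]
\centering
\caption{Numbers of quadrature points for $\delta=10^{-15}$, $\kappa=10^3$, and $m=1$.}\label{tbl}
\medskip
\begin{tabular}{lcccc}
\toprule
&Trapezoidal~\cite{IMT2}&Zolotarev~\cite{GPTV}&Optimal ratio~\cite{BT}&Theorem~\ref{th:main}\\
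$1-\eta$&$\eta^{2N}$&$4q^{N/2}$&$16q^N$&\\
\midrule
$0.4$&41&24&13&14\\
$10^{-1}$&197&38&20&21\\
$10^{-2}$&2062&58&30&32\\
$10^{-4}$&$2.1\cdot10^5$&98&51&51\\
$10^{-8}$&$2.1\cdot10^9$&178&92&83\\
$10^{-12}$&$2.1\cdot10^{13}$&258&134&106\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:conc}
For points fixed in advance, a common right-hand side, and known $t$ and $\hat\rho$, the integral \eqref{eq:Phi} describes the worst-case number of linear systems needed to verify the eigenvalues in an interval, in the sense of \eqref{eq:main}.
A graded elliptic quadrature combined with Lehmann's principle attains the upper bound.
A constant profile gives the optimal base for eigenspaces and truncation error bounds for eigenvectors of pencils with singular $B$.
The lower bounds do not cover adaptively chosen points or further access to $A$, and the additive term $m$ is not shown to be necessary.
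An a priori analysis of rounding errors and tests in interval arithmetic remain to be done.

\end{document}
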